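# TARE: Distribution-Free Graphical Model Estimation for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative abundances determine absolute abundances up to one unknown scale factor per sample. Existing guarantees for learning the conditional independence graph of the absolute abundances rely on the log-normal model, and on eigenvalue bounds that make the hidden scale nearly constant. We remove both requirements. For a Markov random field of degree $d$ on $p$ components, with or without structural zeros, we convert any estimator of the local conditional distributions that uses $n$ absolute abundance vectors into one that uses $2n$ compositions. The new estimator keeps the original Hellinger rate, apart from identification errors whose expected sum over all $p$ components is $O\{d(H+1/n)\}$. Here $H$ measures the information that a composition carries about its own scale, and is $O(\log p)$ under a mild continuity condition. If the edges have strength at least $\kappa$, the graph is recovered up to $O(d^2H/\kappa^2)$ edges. A matching lower bound shows that this is optimal in $d$, $H$ and $\kappa$, even with unlimited data. Over a nonparametric Lipschitz class, $O(\log p)$ compositions leave a number of wrong edges that does not grow with $p$.

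## 1 Introduction

Many experiments report only proportions. Sequencing a microbial community, for instance, yields the relative abundances $\mathbf X=\mathbf W/\sum_jW_j$ of $p$ taxa. The taxa interact through their absolute abundances $\mathbf W$, known as the basis, and the object of interest is the conditional independence graph of $\mathbf W$. Since a scale factor is lost in every sample, one would like to know how much of this graph survives and how many samples are needed to find it.

Zhang, Wang and Lin (2023) studied this question for the precision matrix of $\log\mathbf W$. Suppose that the matrix is sparse, with eigenvalues bounded away from zero and infinity. The error of their CARE estimator is then bounded by the usual estimation term plus an identification term that vanishes as $p\to\infty$. They call this a blessing of dimensionality. As an account of conditional independence, their result leaves three gaps.

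1. The precision matrix encodes conditional independence when $\mathbf W$ is log-normal, but not in general. They ask for graphical models that do not rest on the log transformation.
2. An absent taxon has no logarithm. They list as open the modeling of dependence among zeros, and between zeros and positive values.
3. The eigenvalue bound forces $p^{-1}\sum_j\log W_j$ to have variance $O(1/p)$, so the lost scale is nearly known in advance. Measured microbial loads differ up to tenfold among healthy people (Vandeputte et al. 2017).

This article shows that the blessing of dimensionality holds without these restrictions. Suppose that $\mathbf W$ is Markov with respect to an unknown graph of degree $d$. Suppose also that some method, given $n$ basis vectors, estimates the conditional law of every pair of taxa to Hellinger accuracy $\varepsilon\gtrsim\sqrt{(\log p)/n}$. Our tournament adjusted rescaling (TARE) procedure uses that method as a black box. From $2n$ compositions it achieves

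$$
(\text{error at the pair }\{i,j\})^2\le C\varepsilon^2+\lambda_i+\lambda_j,\qquad \mathbb E\sum_i\lambda_i\le Cd(H+1/n),
\tag{1}
$$

where $H$ is the information in a composition about its scale. A single real number with a reasonably smooth law can be revealed to only logarithmically many digits, so typically $H=O(\log p)$. This total is shared among all $p$ taxa.

It follows from (1) that a graph with edge strengths at least $\kappa$ can be recovered up to $O(d^2H/\kappa^2)$ edges. We prove that this bound and the budget $dH$ in (1) are both optimal.

The difficulty is that there is an unknown scale for every sample. A wrong choice of scales can create dependence at all pairs at once, and the true scales need not be identifiable. Our procedure does not require them to be. It lets candidate scale vectors compete on the quality of their local predictions. By the Markov property, the probability that a fixed candidate beats the truth at many separated pairs decays exponentially in the number of pairs. Choosing a candidate from the data costs only $O(nH)$ nats, which limits how many pairs it can mislead.

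### 1.1 Related Work

Network methods for compositions, such as those of Kurtz et al. (2015), Fang et al. (2017) and Tian et al. (2022), use Gaussian working models for logarithms or log-ratios. Cao, Lin and Li (2019) introduced approximate identifiability for sparse basis covariance matrices. Its extension to precision matrices by Zhang, Wang and Lin (2023) is the closest earlier work.

Zeros are treated within particular models by Kaul, Davidov and Peddada (2016), Yu, Drton and Shojaie (2021), and Schwob and Datta (2026). Bhaduri, Ma and Janson (2025) study the relation between a response and compositional covariates through conditional independence, which is a different problem. We know of no earlier finite-sample guarantee for the basis graph that holds for general distributions.

The lost scale is a latent variable. Gaussian latent variable methods exploit a sparse plus low-rank decomposition (Chandrasekaran, Parrilo and Willsky 2012; Ren and Zhou 2012), which is unavailable here. Misra, Vuffray and Lokhov (2020) removed eigenvalue conditions for fully observed Gaussian models.

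Several of our tools are borrowed. Bounding induced dependence by the information in a hidden variable is the idea behind the pinning lemma (Montanari 2008; Raghavendra and Tan 2012) and the inequalities of Steudel and Ay (2015). Our comparison statistic is that of Baraud and Birgé (2018). Exponential weighting of such comparisons follows Catoni (2007) and Baraud (2024), and the control of selection bias by information follows Russo and Zou (2016). The lower bound combines Riesz products with vanishing characteristic functions, the classical obstruction in the theorem of Kotlarski (1967).

The new step is to compare normalizations over matchings of the taxa. This charges the cost of the scale once for the whole network, instead of once for every pair.

### 1.2 Organization of the Article

Section 2 defines edge strengths and treats identifiability. Section 3 describes the procedure, and Section 4 gives the upper and lower bounds. Section 5 develops the consequences for data with zeros, and Section 6 concludes. All proofs are in the appendix.

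We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $h^2\le\min\{2,\mathrm{KL}(P\|Q)\}$ and $\|P-Q\|_1\le2h$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $C,c$ are positive absolute constants.

On $[0,\infty)$ we use the measure $\mu=\delta_0+dw/w$, which is invariant under multiplication by any $t>0$.

A matching is a possibly empty set $\mathcal M$ of disjoint pairs. For an array $a=(a_e)$ indexed by pairs, put

$$
\mathsf M(a)=\max_{\mathcal M}\sum_{e\in\mathcal M}a_e .
$$

This functional is nonnegative, monotone and subadditive. Scalars are subtracted from arrays entrywise.

## 2 Dependence Specification and Identifiability

Let $\mathbf W\in[0,\infty)^p$. Fix a reference set $S$ of taxa and let $V$ be its complement. Define the scale as $T=g(\mathbf W_S)$, where $g$ is a known size function in the sense of Mosimann (1970). That is, $g(t\mathbf w)=tg(\mathbf w)$ for $t>0$, and $g(\mathbf w)>0$ for $\mathbf w\ne\mathbf 0$. The simplest choice is the abundance of one reference taxon.

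We assume that $\mathbf W_S\ne\mathbf 0$ almost surely. The vector

$$
\mathbf U=\mathbf W/T=\mathbf X/g(\mathbf X_S)
$$

is then observed, and it is equivalent to $\mathbf X$. A pair always means a two-element subset $e=\{i,j\}$ of $V$. Repeating the analysis with three disjoint reference sets covers all pairs of taxa.

**Condition 1 (Sparsity).** The basis has a density with respect to $\mu^p$. There is a graph on $\{1,\dots,p\}$ of maximum degree at most $d$, where $d\ge1$, with the following property. For each $A\subseteq V$, the conditional law of $\mathbf W_A$ given $\mathbf W_{-A}$ depends only on $\mathbf W_{\partial A}$, where $\partial A$ is the set of neighbors of $A$ outside $A$.

Every pattern of zeros in $V$ is allowed. The condition is preserved by conditioning on $\mathbf W_S\ne\mathbf 0$, so samples in which the whole reference set is absent can be discarded.

Let $P_e$ be the conditional law of $\mathbf U_e$ given $\mathbf W_{-e}$. This is the law of the two absolute abundances given all other absolute abundances, expressed in units of $T$. For a bivariate law $P$ with marginals $P_1$ and $P_2$, let $\Phi(P)=h(P,P_1\otimes P_2)$. Define the edge strengths and the edge set by

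$$
\kappa_e=\{\mathbb E\,\Phi(P_e)^2\}^{1/2},\qquad \mathcal E=\{e:\kappa_e>0\}.
$$

Then $\kappa_{ij}=0$ exactly when $W_i$ and $W_j$ are conditionally independent given the rest. The strengths are unchanged by one-to-one transformations of the individual abundances, so no choice between logarithms and powers is needed. For a log-normal basis, $\kappa_{ij}$ is a function of the partial correlation $\rho_{ij}$, with $\kappa_{ij}\sim|\rho_{ij}|/2$ as $\rho_{ij}\to0$.

Let $P_e^c$ be the conditional law of $\mathbf U_e$ given $\mathbf U_{-e}$, and define $\kappa_e^c$ from it in the same way. These compositional strengths are determined by the law of $\mathbf X$.

**Theorem 1.** *Under Condition 1, there are numbers $\lambda_i\ge0$ such that*

$$
(\kappa_{ij}-\kappa_{ij}^c)^2\le\lambda_i+\lambda_j\quad\text{for all pairs},\qquad \sum_i\lambda_i\le54\,d\,I(T;\mathbf X).
$$

Losing the scale can therefore distort the network only to the extent that the composition reveals the scale. The next result bounds that amount.

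**Proposition 1.** *Suppose that $\|\mathrm{Law}(\mathrm e^s\mathbf W)-\mathrm{Law}(\mathbf W)\|_1\le\Lambda|s|$ for all $s$. Let $\nu$ be the law of a positive variable whose logarithm is standard Cauchy. Then*

$$
I(T;\mathbf X)\le\mathbb E\,\mathrm{KL}\{\mathrm{Law}(T\mid\mathbf X)\,\|\,\nu\}\le\log(2\Lambda)+\mathbb E\log(1+\log^2T).
$$

If the density $f$ of $\mathbf W$ is continuously differentiable in its positive coordinates, one may take $\Lambda=\sum_j\mathbb E|W_j\partial_j\log f(\mathbf W)|$. The bound is thus $O(\log p)$ whenever these summands and $\mathbb E|\log T|$ grow at most polynomially in $p$. No decay of correlations is required, and the total load may vary over many orders of magnitude.

## 3 Tournament Adjusted Rescaling

Theorem 1 does not by itself give a useful estimator, because $P_e^c$ depends on all the other taxa. We work instead with estimators designed for the basis.

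A *local kernel* for the pair $e$ is a function $q(\mathbf w_e\mid\mathbf w_N)$ that is a $\mu^2$-density in $\mathbf w_e$ for every $\mathbf w_N$, where $N\cap e=\emptyset$ and $|N|\le2d$. For $t>0$, let $q^t$ be the law with density $\mathbf u\mapsto q(t\mathbf u\mid t\mathbf U_N)$. It is a probability law by the invariance of $\mu$. If $q$ is the true conditional density, then $q^T=P_e$.

A *basis procedure* $\mathcal A$ is any measurable rule that maps $n$ vectors to one local kernel for each pair. It chooses the sets $N$ itself.

We observe $\mathbf U_1,\dots,\mathbf U_{2n}$, obtained from independent copies of $\mathbf W$. Let $\tilde T>0$ be a function of $\mathbf W_S$. The main case is $\tilde T=T$, and Section 5 uses a rounded version. Put $r_e(q)=\mathbb E\,h^2(P_e,q^{\tilde T})$.

**Condition 2 (Accuracy of the basis procedure).** With probability at least $1-\alpha$, the kernels $(q_e)=\mathcal A(\tilde T_1\mathbf U_1,\dots,\tilde T_n\mathbf U_n)$ satisfy $\max_er_e(q_e)\le\varepsilon^2$. Moreover, $n\varepsilon^2\ge3\log p$.

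For $\tilde T=T$, this says that $\mathcal A$ has Hellinger accuracy $\varepsilon$ when it is given the absolute abundances.

**Condition 3 (Information in the scale).** For a known probability measure $\Pi$ on $(0,\infty)^{2n}$, the vector $\tilde{\mathbf T}=(\tilde T_1,\dots,\tilde T_{2n})$ satisfies

$$
\mathbb E\,\mathrm{KL}\{\mathrm{Law}(\tilde{\mathbf T}\mid\mathbf U_1,\dots,\mathbf U_{2n})\,\|\,\Pi\}\le2nH .
$$

For $\tilde T=T$ and $\Pi=\nu^{2n}$, one may take $H=I(T;\mathbf X)+\mathrm{KL}\{\mathrm{Law}(T)\|\nu\}$. Proposition 1 bounds this quantity, so the law of $T$ need not be known.

The procedure takes $\mathcal A$, $\Pi$, $d$ and $\varepsilon$ as inputs. It does not use $H$. Let $\gamma=1/(13d)$ and

$$
\varphi(x,y)=\frac1{32}\cdot\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x},\qquad\varphi(0,0)=0 .
$$

1. **Fit.** For a candidate $\mathbf t\in(0,\infty)^{2n}$, apply $\mathcal A$ to $t_1\mathbf U_1,\dots,t_n\mathbf U_n$. This gives kernels $q_e$ with conditioning sets $N_e(\mathbf t)$. For $k>n$, let $Q_{ek}(\mathbf t)$ be the law with density $\mathbf u\mapsto q_e(t_k\mathbf u\mid t_k\mathbf U_{k,N_e(\mathbf t)})$. Let $v_{ek}(\mathbf t)$ be the value of this density at $\mathbf U_{k,e}$.

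2. **Compare.** Measure the advantage of $\mathbf t'$ over $\mathbf t$, at one pair and overall, by
$$
\Psi_e(\mathbf t,\mathbf t')=\sum_{k>n}\varphi\{v_{ek}(\mathbf t),v_{ek}(\mathbf t')\},\qquad D(\mathbf t,\mathbf t')=\mathsf M\{\Psi(\mathbf t,\mathbf t')-2n\varepsilon^2\}.
$$

3. **Select.** Put $R(\mathbf t)=\log\int\exp\{\gamma D(\mathbf t,\mathbf t')\}\,\Pi(d\mathbf t')$. Draw $\hat{\mathbf t}$ from the law $\hat\rho(d\mathbf t)\propto\exp\{-R(\mathbf t)\}\Pi(d\mathbf t)$.

The TARE estimates are

$$
\hat P_{ek}=Q_{ek}(\hat{\mathbf t}),\qquad\hat\kappa_e=\Big\{\frac1n\sum_{k>n}\Phi(\hat P_{ek})^2\Big\}^{1/2}.
$$

Basis procedures satisfying Condition 2 exist in great generality. The following is a version of the bound for $\rho$-estimators of Baraud and Birgé (2018).

**Proposition 2.** *Assume Condition 1. Suppose that each pair has a known list of at most $K$ local kernels, one of which satisfies $r_e(q)\le\varepsilon_0^2$. Then a procedure depending only on the lists satisfies Condition 2 with $\alpha=1/p$ and any*

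$$
\varepsilon^2\ge42\varepsilon_0^2+1024\log(Kp^3)/n .
$$

## 4 Theoretical Properties

### 4.1 Rates of Convergence and Support Recovery

Let $P_{ek}$ denote $P_e$ evaluated at the $k$th basis vector. Our main result is the following.

**Theorem 2.** *Under Conditions 1–3, there are nonnegative random variables $\lambda_i$ with*

$$
\mathbb E\sum_i\lambda_i\le Cd(H+1/n)
$$

*such that, with probability at least $1-\alpha-1/p$,*

$$
\frac1n\sum_{k>n}h^2(P_{ek},\hat P_{ek})\le C\varepsilon^2+\lambda_i+\lambda_j\quad\text{for every pair }e=\{i,j\}.
$$

The constants do not depend on the distribution or on $\mathcal A$. The law $P_{ek}$ conditions on absolute abundances, although none of them is observed.

To obtain a sparse estimate, choose a graph of maximum degree at most $d$ on which $\sum_e\hat\kappa_e^2$ is largest. Let $\check\kappa_e$ equal $\hat\kappa_e$ on that graph and zero elsewhere.

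**Corollary 1.** *Under Conditions 1–3, with probability at least $1-\alpha-2/p$,*

$$
(\hat\kappa_{ij}-\kappa_{ij})^2\le C(\varepsilon^2+\lambda_i+\lambda_j)\quad\text{for all pairs},
$$

$$
\frac1p\sum_e(\check\kappa_e-\kappa_e)^2\le Cd\Big(\varepsilon^2+\frac1p\sum_i\lambda_i\Big).
$$

The second bound is of order $d(\varepsilon^2+dH/p)$. It is a distribution-free counterpart of the Frobenius norm bound of Zhang, Wang and Lin (2023). The identification term is absorbed by the estimation term once $p\gtrsim dH/\varepsilon^2$. When $H=O(\log p)$, the condition $p\gtrsim dn$ suffices for every model and every basis procedure.

As an example, suppose that the kernels have $O(d)$ parameters, as in a pairwise interaction model. Suppose that the parameter ranges, and the Lipschitz constants in root mean square Hellinger distance, are polynomial in $p$. Applying Proposition 2 to a grid of parameters gives $\varepsilon^2=O\{d\log(np)/n\}$.

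For support recovery, fix $\kappa>0$ and threshold the $\hat\kappa_e$ at $\kappa/2$. Among subgraphs of $\{e:\hat\kappa_e>\kappa/2\}$ with maximum degree at most $d$, let $\hat{\mathcal E}$ be one with the most edges.

**Theorem 3.** *Assume Conditions 1–3, and suppose that $\kappa_e\ge\kappa\ge C\varepsilon$ for all $e\in\mathcal E$. There is a random set $B$ of taxa with*

$$
\mathbb E|B|\le Cd(H+1/n)/\kappa^2
$$

*such that, with probability at least $1-\alpha-2/p$, thresholding classifies every pair disjoint from $B$ correctly, and*

$$
|\hat{\mathcal E}\,\triangle\,\mathcal E|\le3d|B| .
$$

For fixed $d$ and $\kappa$, with $H=O(\log p)$, only $O(\log p)$ edges are wrong in a graph that may have of order $p$ edges.

### 4.2 Optimality

The identification terms in Theorems 2 and 3 cannot be reduced.

**Theorem 4.** *Let $d\ge1$, $p\ge d+2$, $0<\kappa\le1/8$ and $H\ge9\kappa^2$. Take $S=\{p\}$ and $\tilde T=T=W_p$. There is a finite family of basis distributions, with positive smooth densities on $(0,\infty)^p$, that has the following properties.*

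*(a) Every member satisfies Conditions 1–3 for a common $\mathcal A$ and $\Pi$, with $\alpha=1/p$ and $\varepsilon^2=C(\log p)/n$. It also has $I(T;\mathbf X)\le H$, and $\kappa_e\ge\kappa$ for all $e\in\mathcal E$.*

*(b) All members give the same law of $\mathbf X$, and one member has independent components.*

*(c) For every estimator $\hat{\mathcal E}$ based on any number of compositions, there is a member under which, with probability at least $1/2$,*

$$
|\hat{\mathcal E}\,\triangle\,\mathcal E|\ge c\min(dp,\ d^2H/\kappa^2).
$$

*(d) Suppose that, under every member, an estimator based on compositions satisfies $(\hat\kappa_{ij}-\kappa_{ij})^2\le\kappa^2/8+\lambda_i+\lambda_j$ for all pairs with probability at least $3/4$, for some random $\lambda_i\ge0$. Then under some member,*

$$
\mathbb E\sum_i\lambda_i\ge c\min(p\kappa^2,\ dH).
$$

Two graphs of degree at most $d$ differ in at most $dp$ edges. Theorems 3 and 4 therefore identify $\min(dp,d^2H/\kappa^2)$ as the order of the worst-case number of edges lost by observing compositions instead of the basis.

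The logarithm obtained from Proposition 1 is also necessary. For $\kappa=1/8$, $H\asymp\log p$ and $d\lesssim p/\log p$, the family has $\Lambda$ polynomial in $p$, and of order $d^2\log p$ edges are lost.

## 5 Extensions to Data Containing Zeros

### 5.1 Structural Zeros

The preceding results already allow structural zeros. Because Theorem 2 estimates whole conditional laws, it can also separate the kinds of dependence that zeros create. Split $\operatorname{sgn}(w-w')$ into

$$
s_0(w,w')=\mathbb 1(w>0)-\mathbb 1(w'>0),\qquad s_+(w,w')=\operatorname{sgn}(w-w')\,\mathbb 1(ww'>0).
$$

For $a,b\in\{0,+\}$, define

$$
\tau^{ab}(P)=\iint s_a(u_1,u_1')\,s_b(u_2,u_2')\,P(d\mathbf u)P(d\mathbf u'),\qquad\tau_{ij}^{ab}=\mathbb E\,\tau^{ab}(P_{ij}).
$$

These four signed coefficients vanish under conditional independence and add up to the conditional Kendall coefficient. The coefficient $\tau^{00}$ measures co-occurrence. The coefficients $\tau^{0+}$ and $\tau^{+0}$ relate the presence of one taxon to the abundance of the other, and $\tau^{++}$ relates the two positive abundances. Estimate them by $\hat\tau_e^{ab}=n^{-1}\sum_{k>n}\tau^{ab}(\hat P_{ek})$.

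**Corollary 2.** *Under Conditions 1–3, with probability at least $1-\alpha-2/p$,*

$$
(\hat\tau_{ij}^{ab}-\tau_{ij}^{ab})^2\le C(\varepsilon^2+\lambda_i+\lambda_j)\quad\text{for all pairs and all }a,b .
$$

If unknown strictly increasing transformations make a positive basis Gaussian, then $\sin(\pi\tau_{ij}^{++}/2)$ is the partial correlation of the transformed variables. Corollary 2 thus covers this case as well.

### 5.2 A Nonparametric Class

When the local conditional laws are uniformly smooth, the scale can be rounded. This removes the dependence of $H$ on $p$.

For $L\ge2$, let $\mathcal D=\{0\}\cup[\mathrm e^{-L},\mathrm e^L]$. Let $\mathcal P(d,L)$ consist of the laws on $\mathcal D^p$ that satisfy Condition 1, have $|\log T|\le L$, and are smooth in the following sense. For every pair $e$, the conditional density of $\mathbf W_e$ given $\mathbf W_{\partial e}$ has a version on $\mathcal D^{2+|\partial e|}$ whose square root is bounded by $L$. On each pattern of zeros, this square root is $L$-Lipschitz in the logarithms of the positive coordinates, under the maximum norm.

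**Theorem 5.** *For $0<\kappa\le1$, there are a number $n_0=n_0(d,L,\kappa)$ and a TARE estimator with the following properties. Suppose that the basis law belongs to $\mathcal P(d,L)$, that $\kappa_e\ge\kappa$ on $\mathcal E$, and that $n\ge n_0+Cd(\log p)/\kappa^2$.*

*(a) For every $\zeta\in(0,1)$, with probability at least $1-\zeta-3/p$,*

$$
|\hat{\mathcal E}\,\triangle\,\mathcal E|\le\frac{Cd^2\log(L/\kappa)}{\zeta\kappa^2}.
$$

*(b) If also $\operatorname{Var}(\log T)\le c\kappa^6/L^8$, then*

$$
\Pr(\hat{\mathcal E}\ne\mathcal E)\le\frac3p+\frac{Cd\log(L/\kappa)}{n\kappa^2}.
$$

For fixed $d$, $L$ and $\kappa$, part (a) gives a bounded number of errors from $O(\log p)$ compositions.

Part (b) returns to the regime of Zhang, Wang and Lin (2023). Under their eigenvalue bound, the geometric mean of $\mathbf W_S$ has $\operatorname{Var}(\log T)=O(1/|S|)$. With a large enough reference set, the same estimator then recovers $\mathcal E$ exactly with probability tending to one, without log-normality.

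### 5.3 Limitations

The procedure shows what is statistically possible, but it is not a practical algorithm. For fixed $d$, $L$ and $\kappa$, and $n=O(\log p)$, the estimator of Theorem 5 runs in time polynomial in $p$, with a large exponent.

The reduction transfers Hellinger rates, and particular functionals may admit faster ones. We also assume that proportions are observed exactly, so sampling zeros caused by limited sequencing depth are not covered.

## 6 Discussion

For a sparse Markov network, the total cost of losing the scale is at most of the order of the degree times the information in the scale, and this order is attained. The same bound governs zeros, nonlinear interactions and widely varying loads. Dimensionality helps because the information in one number typically grows only logarithmically with the number of taxa that share the cost.

Two questions remain. The first is for which models an efficient algorithm can replace the search over scales. The second is whether the reduction extends to read counts, where sampling noise destroys the Markov property of the observed variables.

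## Appendix: Proofs

### A.1 Two Lemmas

**Lemma 1.** *For every array $(a_e)$ there are $\lambda_i\ge0$ with $a_{ij}\le\lambda_i+\lambda_j$ for all pairs and $\sum_i\lambda_i\le2\mathsf M(a)$.*

*Proof.* Scan the pairs with $a_e>0$ in decreasing order of $a_e$, breaking ties by a fixed rule. Keep a pair if it is disjoint from those already kept. Set $\lambda_i=\lambda_j=a_{ij}$ for each kept pair, and set the other $\lambda_i$ to zero. The kept pairs form a matching, and each rejected pair meets a kept pair of at least the same weight. ∎

The next lemma is a form of the inequalities of Baraud and Birgé (2018). We include a short proof.

**Lemma 2.** *Let $P,Q,Q'$ have densities $f,q,q'$. Then*

$$
\int\exp\{\varphi(q,q')\}\,dP\le1+\frac{21h^2(P,Q)-h^2(P,Q')}{512}.
$$

*Proof.* Write $r=\sqrt f$, $a=\sqrt q$, $b=\sqrt{q'}$, $m=(a+b)/2$ and $\psi=32\varphi(q,q')$. Let $x=\|r-a\|_2$ and $y=\|r-b\|_2$. We have

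$$
|\psi|\le1,\qquad\psi m=\frac{b-a}2,\qquad\int\psi m^2=0,\qquad\|r-m\|_2\le\frac{x+y}2 .
$$

Expanding $r^2$ around $m$ gives

$$
\int\psi r^2=\int(b-a)(r-m)+\int\psi(r-m)^2\le\frac{x^2-y^2}2+\frac{(x+y)^2}4\le\frac54x^2-\frac18y^2 .
$$

Also $\|\psi r\|_2\le\|b-a\|_2/2+\|r-m\|_2\le x+y$, so $\int\psi^2r^2\le2(x^2+y^2)$. Now apply $\mathrm e^z\le1+z+z^2$, valid for $|z|\le1$, with $z=\psi/32$. ∎

We also use the bound

$$
|\Phi(P)-\Phi(Q)|\le h(P,Q)+h(P_1,Q_1)+h(P_2,Q_2)\le3h(P,Q),
\tag{2}
$$

which follows from the triangle and data processing inequalities.

### A.2 Proof of Theorem 1

Since $\mathbf W_{-e}$ and $(T,\mathbf U_{-e})$ determine each other,

$$
a_e:=\mathbb E\,h^2(P_e,P_e^c)\le\mathbb E\,\mathrm{KL}(P_e\|P_e^c)=I(\mathbf U_e;T\mid\mathbf U_{-e}).
$$

Let $e_1,\dots,e_m$ be disjoint pairs, no two of which are joined by an edge of the graph in Condition 1. Let $\mathbf U_{>l}$ collect the coordinates in $e_{l+1},\dots,e_m$. Let $\mathbf Z_l$ collect the coordinates of $\mathbf U$ outside $e_l,\dots,e_m$.

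By Condition 1, $\mathbf U_{e_l}$ is independent of $\mathbf U_{>l}$ given $(T,\mathbf Z_l)$. The chain rule gives

$$
I(\mathbf U_{e_l};T\mid\mathbf Z_l)=I(\mathbf U_{e_l};T,\mathbf U_{>l}\mid\mathbf Z_l)\ge I(\mathbf U_{e_l};T\mid\mathbf U_{-e_l})\ge a_{e_l}.
$$

By the chain rule again, the left sides sum to at most $I(T;\mathbf U)=I(T;\mathbf X)$.

In any matching, a pair is adjacent to at most $2d$ others. The matching therefore splits into $2d+1$ families of the kind just considered, and $\mathsf M(a)\le3dI(T;\mathbf X)$. By (2) and Minkowski's inequality, $(\kappa_e-\kappa_e^c)^2\le9a_e$. Lemma 1 completes the proof. ∎

### A.3 Proof of Proposition 1

Let $G_{\mathbf u}$ be the law of $\log T$ given $\mathbf U=\mathbf u$, and let $G_{\mathbf u}^s$ be its translate by $s$. Multiplying $\mathbf W$ by $\mathrm e^s$ adds $s$ to $\log T$ and leaves $\mathbf U$ fixed. Hence $\mathbb E\|G_{\mathbf U}-G_{\mathbf U}^s\|_1\le\Lambda|s|$. Comparing distribution functions shows that, for $s>0$,

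$$
G_{\mathbf u}((x-s,x])\le\tfrac12\|G_{\mathbf u}-G_{\mathbf u}^s\|_1\quad\text{for every }x.
$$

Put $b(\mathbf u)=\liminf_{m\to\infty}(m/2)\|G_{\mathbf u}-G_{\mathbf u}^{1/m}\|_1$. Fatou's lemma gives $\mathbb E\,b(\mathbf U)\le\Lambda/2$. Covering an arbitrary interval by intervals of length $1/m$ shows that $G_{\mathbf u}$ has a density bounded by $b(\mathbf u)$. By Jensen's inequality,

$$
\mathbb E\,\mathrm{KL}\{\mathrm{Law}(T\mid\mathbf X)\|\nu\}\le\mathbb E\log\{\pi b(\mathbf U)(1+\log^2T)\}\le\log(\pi\Lambda/2)+\mathbb E\log(1+\log^2T).
$$

The left side equals $I(T;\mathbf X)+\mathrm{KL}\{\mathrm{Law}(T)\|\nu\}$, which proves the remaining inequality. ∎

### A.4 Proof of Proposition 2

For kernels $q,q'$ in the list for $e$, let $\psi_e(q,q')$ be the sum of $\varphi(q,q')$ evaluated at the $n$ input vectors. Let $\hat q_e$ minimize $\max_{q'}\psi_e(q,q')$ over the list. Let $q_e^*$ be a member of the list with $r_e(q_e^*)\le\varepsilon_0^2$.

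Apply Lemma 2 conditionally on $\mathbf W_{-e}$, average, and use the independence of the samples. This gives

$$
\mathbb E\exp\psi_e(q_e^*,q)\le\exp[n\{21\varepsilon_0^2-r_e(q)\}/512].
$$

Put $x=\log(Kp^3)$. By Markov's inequality and a union bound, with probability at least $1-1/p$,

$$
\psi_e(q_e^*,q)\le n\{21\varepsilon_0^2-r_e(q)\}/512+x\quad\text{for all }e\text{ and }q .
$$

On this event,

$$
\psi_e(\hat q_e,q_e^*)\le\max_q\psi_e(q_e^*,q)\le21n\varepsilon_0^2/512+x .
$$

Add this to the preceding inequality at $q=\hat q_e$. The left sides cancel by antisymmetry, so $r_e(\hat q_e)\le42\varepsilon_0^2+1024x/n$. ∎

### A.5 Proof of Theorem 2

Define

$$
\ell_e(\mathbf t)=\frac1n\sum_{k>n}h^2\{P_{ek},Q_{ek}(\mathbf t)\},
$$

$$
\xi_e(\mathbf t)=\Psi_e(\tilde{\mathbf T},\mathbf t)+\frac n{512}\{\ell_e(\mathbf t)-21\ell_e(\tilde{\mathbf T})\},\qquad F(\mathbf t)=\mathsf M\{\xi(\mathbf t)-n\varepsilon^2\}.
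$$

The quantity $F(\mathbf t)$ measures how much chance has favored $\mathbf t$ across the network.

*Step 1: a fixed candidate.* We show that, for every nonrandom $\mathbf t$,

$$
\mathbb E\exp\{\gamma F(\mathbf t)\}\le2 .
\tag{3}
$$

Condition on $\mathbf W_1,\dots,\mathbf W_n$ throughout this step. The kernels fitted with $\mathbf t$ and with $\tilde{\mathbf T}$ are then fixed. Let

$$
\Gamma_e=\partial e\cup N_e(\mathbf t)\cup N_e(\tilde{\mathbf T}),\qquad|\Gamma_e|\le6d .
$$

The variable $\xi_e(\mathbf t)$ depends on the last $n$ basis vectors only through the coordinates in $e\cup\Gamma_e\cup S$.

Given $(\mathbf W_{k,-e})_{k>n}$, the laws $P_{ek}$, $Q_{ek}(\mathbf t)$ and $Q_{ek}(\tilde{\mathbf T})$ are fixed, because $e\cap S=\emptyset$. The vectors $\mathbf U_{k,e}$ are then independent with laws $P_{ek}$. Lemma 2 gives

$$
\mathbb E\{\exp\xi_e(\mathbf t)\mid(\mathbf W_{k,-e})_{k>n}\}\le1 .
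\tag{4}
$$

Call a matching *separated* if $e\cap\Gamma_{e'}=\emptyset$ for all distinct members $e,e'$. In a separated matching, every $\xi_{e'}$ with $e'\ne e$ is a function of $(\mathbf W_{k,-e})_{k>n}$. Applying (4) to one member at a time gives

$$
\mathbb E\exp\sum_{e\in\mathcal M}\xi_e(\mathbf t)\le1\quad\text{for every separated }\mathcal M .
$$

Now take an arbitrary matching, and draw an arrow from $e'$ to $e$ when $e$ meets $\Gamma_{e'}$. Since the pairs are disjoint, every out-degree is at most $6d$. Each subgraph therefore has a vertex of total degree at most $12d$. Greedy coloring splits the matching into at most $12d+1\le1/\gamma$ separated matchings. Consequently

$$
\gamma F(\mathbf t)\le\max_{\mathcal M\text{ separated}}\sum_{e\in\mathcal M}\{\xi_e(\mathbf t)-n\varepsilon^2\}.
$$

Exponentiate and bound the maximum by a sum. Since $n\varepsilon^2\ge3\log p$,

$$
\mathbb E\exp\{\gamma F(\mathbf t)\}\le\sum_{\mathcal M\text{ separated}}p^{-3|\mathcal M|}\le(1+p^{-3})^{p^2/2}\le2 .
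$$

This proves (3). By Fubini's theorem and Jensen's inequality, the variable

$$
Z=\log\int\exp\{\gamma F(\mathbf t)\}\,\Pi(d\mathbf t)\ge0
$$

satisfies $\mathbb EZ\le\log2$.

*Step 2: comparison with the truth.* Let $\mathcal G$ be the event that $\ell_e(\tilde{\mathbf T})\le4\varepsilon^2$ for all $e$.

Fix a training sample for which the bound in Condition 2 holds. Then $n\ell_e(\tilde{\mathbf T})$ is a sum of independent variables in $[0,2]$, each with mean at most $\varepsilon^2$. Since $\mathrm e^{z/2}\le1+z$ on $[0,2]$, Markov's inequality bounds the probability of $\ell_e(\tilde{\mathbf T})>4\varepsilon^2$ by $\exp(-n\varepsilon^2)\le p^{-3}$. Hence $\Pr(\mathcal G)\ge1-\alpha-1/p$.

On $\mathcal G$, for every $\mathbf t$ and $e$,

$$
\Psi_e(\tilde{\mathbf T},\mathbf t)+\frac n{512}\ell_e(\mathbf t)\le\xi_e(\mathbf t)+n\varepsilon^2 .
\tag{5}
$$

Dropping the nonnegative loss term gives $D(\tilde{\mathbf T},\mathbf t)\le F(\mathbf t)$, and therefore

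$$
R(\tilde{\mathbf T})\le Z\quad\text{on }\mathcal G .
\tag{6}
$$

By the antisymmetry of $\Psi_e$, inequality (5) also reads

$$
\frac n{512}\ell_e(\mathbf t)-4n\varepsilon^2\le\{\xi_e(\mathbf t)-n\varepsilon^2\}+\{\Psi_e(\mathbf t,\tilde{\mathbf T})-2n\varepsilon^2\}.
$$

Applying $\mathsf M$ yields

$$
\frac n{512}\,\mathsf M\{\ell(\mathbf t)-2048\varepsilon^2\}\le F(\mathbf t)+D(\mathbf t,\tilde{\mathbf T})\quad\text{on }\mathcal G .
\tag{7}
$$

*Step 3: the selected candidate.* We use the variational inequality

$$
\int\phi\,d\rho\le\mathrm{KL}(\rho\|\Pi)+\log\int\mathrm e^\phi\,d\Pi ,
\tag{8}
$$

valid for bounded $\phi$, with equality when $d\rho\propto\mathrm e^\phi d\Pi$. The functions $F$, $D$ and $R$ are bounded.

Let $\mathcal F$ be the $\sigma$-field generated by $\mathbf U_1,\dots,\mathbf U_{2n}$ and $\mathbb 1_{\mathcal G}$. Let $\rho$ be the conditional law of $\tilde{\mathbf T}$ given $\mathcal F$. Conditioning on one more binary variable adds at most $\log2$ to the expected divergence, so Condition 3 gives

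$$
\mathbb E\,\mathrm{KL}(\rho\|\Pi)\le2nH+\log2 .
$$

Three applications of (8) give

$$
\begin{aligned}
\gamma\int F\,d\hat\rho&\le\mathrm{KL}(\hat\rho\|\Pi)+Z,\\
\gamma\iint D(\mathbf t,\mathbf t')\,\rho(d\mathbf t')\hat\rho(d\mathbf t)&\le\mathrm{KL}(\rho\|\Pi)+\int R\,d\hat\rho,\\
\int R\,d\hat\rho+\mathrm{KL}(\hat\rho\|\Pi)&\le\int R\,d\rho+\mathrm{KL}(\rho\|\Pi).
\end{aligned}
$$

The last line uses the equality case with $\phi=-R$. Adding the three lines,

$$
\gamma\int F\,d\hat\rho+\gamma\iint D\,d\rho\,d\hat\rho\le Z+\int R\,d\rho+2\,\mathrm{KL}(\rho\|\Pi).
\tag{9}
$$

The functions $D$ and $R$ and the law $\hat\rho$ depend only on the observed data. Given all the basis vectors, $\hat{\mathbf t}$ has law $\hat\rho$. Given $\mathcal F$, the vectors $\hat{\mathbf t}$ and $\tilde{\mathbf T}$ are therefore independent, with laws $\hat\rho$ and $\rho$. Multiply (9) by $\mathbb 1_{\mathcal G}$, take expectations and use (6):

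$$
\gamma\,\mathbb E[\mathbb 1_{\mathcal G}\{F(\hat{\mathbf t})+D(\hat{\mathbf t},\tilde{\mathbf T})\}]\le2\,\mathbb EZ+2\,\mathbb E\,\mathrm{KL}(\rho\|\Pi)\le4nH+4\log2 .
$$

Together with (7), this gives

$$
\mathbb E[\mathbb 1_{\mathcal G}\,\mathsf M\{\ell(\hat{\mathbf t})-2048\varepsilon^2\}]\le Cd(H+1/n).
$$

On $\mathcal G$, obtain the $\lambda_i$ by applying Lemma 1 to $\ell(\hat{\mathbf t})-2048\varepsilon^2$. Off $\mathcal G$, set them to zero. ∎

### A.6 Proofs of Corollaries 1 and 2

Let $\bar\kappa_e^2=n^{-1}\sum_{k>n}\Phi(P_{ek})^2$ and $x=\sqrt{(\log p)/n}\le\varepsilon$. The summands lie in $[0,2]$ and have mean $\kappa_e^2$. By Bernstein's inequality, with probability at least $1-1/p$,

$$
|\bar\kappa_e^2-\kappa_e^2|\le C(\kappa_ex+x^2)\quad\text{for all }e .
$$

Treating $\kappa_e\le x$ and $\kappa_e>x$ separately gives $|\bar\kappa_e-\kappa_e|\le Cx$. By (2) and Minkowski's inequality, $|\hat\kappa_e-\bar\kappa_e|\le3\ell_e(\hat{\mathbf t})^{1/2}$. The first bound in Corollary 1 now follows from Theorem 2.

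Let $\mathcal J$ be the graph chosen in the definition of $\check\kappa$, and let $\|\cdot\|$ be the Euclidean norm over $\mathcal J\cup\mathcal E$. By the maximality of $\mathcal J$,

$$
\|\check\kappa-\hat\kappa\|^2=\sum_{e\in\mathcal E\setminus\mathcal J}\hat\kappa_e^2\le\sum_{e\in\mathcal J\setminus\mathcal E}\hat\kappa_e^2\le\|\hat\kappa-\kappa\|^2 .
$$

Hence $\|\check\kappa-\kappa\|\le2\|\hat\kappa-\kappa\|$. The graph $\mathcal J\cup\mathcal E$ has degree at most $2d$, so summing the first bound over it proves the second.

For Corollary 2, note that

$$
|\tau^{ab}(P)-\tau^{ab}(Q)|\le2\|P-Q\|_1\le4h(P,Q).
$$

Thus $\hat\tau_e^{ab}$ is within $4\ell_e(\hat{\mathbf t})^{1/2}$ of $n^{-1}\sum_{k>n}\tau^{ab}(P_{ek})$. By Hoeffding's inequality, all these averages are within $Cx$ of their means with probability at least $1-1/p$. ∎

### A.7 Proof of Theorem 3

Let $B=\{i:\lambda_i>c\kappa^2\}$ for a small constant $c$. The bound on $\mathbb E|B|$ follows from Theorem 2. On the event of Corollary 1, every pair disjoint from $B$ has $|\hat\kappa_e-\kappa_e|<\kappa/2$ and is classified correctly.

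Every false edge therefore meets $B$, so $|\hat{\mathcal E}\setminus\mathcal E|\le d|B|$. The true edges disjoint from $B$ form an admissible subgraph, so $|\hat{\mathcal E}|\ge|\mathcal E|-d|B|$. It follows that

$$
|\mathcal E\setminus\hat{\mathcal E}|=|\mathcal E|-|\hat{\mathcal E}|+|\hat{\mathcal E}\setminus\mathcal E|\le2d|B| .
$$

Adding the two counts proves the theorem. ∎

### A.8 Proof of Theorem 4

*Construction.* Convolve the standard normal density with the density proportional to $\{\sin(y/4)/y\}^4$, and call the result $f$. It is positive and smooth, and it has a finite second moment $v$. Its Fourier transform vanishes outside $(-1,1)$. By data processing, $\mathrm{KL}\{f\|f(\cdot-s)\}\le s^2/2$.

Set

$$
m=\min\Big\{\Big\lfloor\frac{p-1}{d+1}\Big\rfloor,\Big\lfloor\frac H{9\kappa^2}\Big\rfloor\Big\},\qquad\sigma=\frac\kappa{\sqrt{pv}},\qquad\beta=p+\frac1\sigma,\qquad\omega_l=2^l\beta .
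$$

Then $m\ge1$ and $m\ge c\min(p/d,H/\kappa^2)$. Choose disjoint sets $A_1,\dots,A_m\subseteq V$, each of size $d+1$.

For $\theta\in\{0,1\}^m$, let $\mathbf Y=\log\mathbf W$ have density

$$
\sigma^{-1}f(y_p/\sigma)\prod_{j\in V}f(y_j)\prod_{l=1}^m\Big\{1+4\kappa\theta_l\cos\Big(\omega_l\sum_{j\in A_l}y_j\Big)\Big\}.
\tag{10}
$$

Integrating a cosine against $f(y_j)$, for any single $j\in A_l$, gives zero. Hence (10) is a probability density, and each $Y_j$ with $j\in V$ has density $f$. The blocks $A_l$ are independent, so Condition 1 holds.

*Part (a).* If $\theta_l=1$ and $e\subseteq A_l$, the conditional density of $\mathbf Y_e$ is $(f\otimes f)(1+z)$, where $z=4\kappa\cos(\omega_l\sum_{j\in A_l}y_j)$. Both conditional marginals equal $f$. Under $f\otimes f$, the mean of $z^2$ is $8\kappa^2$. Since $(\sqrt{1+z}-1)^2\ge z^2/5$ for $|z|\le1/2$, we have $\kappa_e\ge\kappa$. All other pairs have $\kappa_e=0$.

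The composition is equivalent to $\mathbf Z=(Y_j-Y_p)_{j\in V}$. The vector $\mathbf Y_V$ is independent of $Y_p$ and has marginals $f$. Therefore

$$
\begin{aligned}
I(T;\mathbf X)&\le\mathbb E\,\mathrm{KL}\{\mathrm{Law}(\mathbf Z\mid Y_p)\|f^{\otimes V}\}\\
&=\mathrm{KL}\{\mathrm{Law}(\mathbf Y_V)\|f^{\otimes V}\}+(p-1)\,\mathbb E\,\mathrm{KL}\{f\|f(\cdot-Y_p)\}\\
&\le8m\kappa^2+p\sigma^2v/2\le9m\kappa^2\le H .
\end{aligned}
$$

Here the divergence of each block was bounded by its chi-squared divergence, which is at most $8\kappa^2$.

The law of $T$ does not depend on $\theta$, so Condition 3 holds with $\Pi=\mathrm{Law}(T)^{2n}$. Each pair has at most four possible true kernels across the family. Proposition 2 with $\varepsilon_0=0$ gives Condition 2.

*Part (b).* The density of $\mathbf Z$ at $\mathbf z$ is the integral over $s$ of (10), evaluated at $y_p=s$ and $y_j=z_j+s$. The integrable function

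$$
s\mapsto\sigma^{-1}f(s/\sigma)\prod_{j\in V}f(z_j+s)
$$

has Fourier transform supported in $[-\beta,\beta]$.

Expand the product over $l$ into complex exponentials in $s$. Apart from the term $1$, every term has frequency $(d+1)\sum_l\eta_l\omega_l$, where the $\eta_l\in\{-1,0,1\}$ are not all zero. Since $|\sum_l\eta_l2^l|\ge2$, these frequencies exceed $\beta$ in modulus. The corresponding terms integrate to zero. The law of $\mathbf Z$ is thus the same as for $\theta=\mathbf 0$, under which the components are independent.

*Parts (c) and (d).* Draw $\theta$ uniformly. By (b), any estimator is independent of $\theta$.

Given $\hat{\mathcal E}$, at least one value of $\theta_l$ makes at least half of the $d(d+1)/2$ pairs in $A_l$ wrong. The number of blocks where this happens stochastically dominates a binomial $(m,1/2)$ variable. With probability at least $1/2$, there are therefore at least $md(d+1)/8$ errors. The same must hold for some fixed $\theta$, which proves (c).

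For each pair within a block, $(\hat\kappa_{ij}-\kappa_{ij})^2\ge\kappa^2/4$ with probability at least $1/2$. Under the hypothesis of (d), it follows that $\lambda_i+\lambda_j\ge\kappa^2/8$ with probability at least $1/4$. The blocks contain at least $md/2$ disjoint pairs. Summing over them gives $\mathbb E\sum_i\lambda_i\ge md\kappa^2/64$ on average over $\theta$, which proves (d).

Finally, $\int|f'|\le1$, so differentiating (10) shows that one may take $\Lambda=1/\sigma+p(1+\omega_m)$. This is polynomial in $p$ when $\kappa=1/8$ and $m=O(\log p)$, as claimed after the theorem. ∎

### A.9 Proof of Theorem 5

Let $\varepsilon_0=c_0\kappa$ for a small constant $c_0$, and let $\delta=\varepsilon_0^2/(50L^4)$.

*The lists.* For each number of conditioning variables up to $2d$, consider the kernels allowed in the definition of $\mathcal P(d,L)$. By the Arzelà–Ascoli theorem, they contain a finite $L\delta$-net for the supremum distance between square roots.

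Extend each net element by zero for $\mathbf w_e\notin\mathcal D^2$. Extend it in the conditioning variables by moving each positive value to the nearest point of $[\mathrm e^{-L},\mathrm e^L]$. Allowing all conditioning sets gives lists with

$$
\log K\le C(d,L,\kappa)+2d\log p .
$$

Let $q$ be a net element on the conditioning set $\partial e$ that is closest to the true kernel. For $|s|\le\delta$, compare the true kernel at $(\mathbf w_e,\mathbf w_{\partial e})$ with $q$ at $(\mathrm e^s\mathbf w_e,\mathrm e^s\mathbf w_{\partial e})$.

Where both $\mathbf w_e$ and $\mathrm e^s\mathbf w_e$ lie in $\mathcal D^2$, the square roots differ by at most $2L\delta$. That set has $\mu^2$-measure at most $(2L+1)^2$. The set where exactly one of them lies in $\mathcal D^2$ has measure at most $4\delta(2L+1)$, and there the square roots differ by at most $L$. Hence

$$
h^2(P_e,q^{T\exp(s)})\le36L^4\delta^2+12L^3\delta\le\varepsilon_0^2\quad\text{for all }|s|\le\delta .
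\tag{11}
$$

*The prior.* Let $\mathcal T=\{\mathrm e^{j\delta}:j\in\mathbb Z,\ |j\delta|\le L+1\}$, so that $\log|\mathcal T|\le C\log(L/\kappa)$. Let $\Pi$ be the equal mixture of the uniform law on $\mathcal T^{2n}$ and the uniform law on its constant vectors.

For (a), let $\tilde T$ be the point of $\mathcal T$ nearest to $T$ on the logarithmic scale. By (11), $r_e(q)\le\varepsilon_0^2$. Condition 3 holds with $H=\log(2|\mathcal T|)$.

For (b), let $\tilde T$ be the constant in $\mathcal T$ whose logarithm is nearest to $\mathbb E\log T$. For small enough $c$, the hypothesis implies $\operatorname{Var}(\log T)\le\delta^2\varepsilon_0^2/4$. Chebyshev's inequality then gives $\Pr(|\log T-\log\tilde T|>\delta)\le\varepsilon_0^2$. By (11), $r_e(q)\le3\varepsilon_0^2$. Condition 3 now holds with $H=\log(2|\mathcal T|)/(2n)$.

In both cases, Proposition 2 gives Condition 2 with $\alpha=1/p$ and $\varepsilon^2=127\varepsilon_0^2$, provided that $n\ge n_0+Cd(\log p)/\kappa^2$. The inputs $\mathcal A$, $\Pi$ and $\varepsilon$ are the same in the two cases, so the estimator is the same. Taking $c_0$ small makes Theorem 3 applicable.

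Part (a) follows from Markov's inequality for $|B|$. Part (b) follows from $\Pr(B\ne\emptyset)\le\mathbb E|B|$. ∎
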